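\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,bm,times}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\traj}{\bm{x}}
\newcommand{\ctrl}{\bm{u}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE\bf How Far Can the Data-Driven Hamiltonian Be Improved?\\
Sharp Rates for Uniform Samples under a Switching Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

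\begin{document}
\maketitle

\begin{abstract}
The data-driven Hamiltonian (DDH) of Choi et al.\ turns velocity samples of an unknown Lipschitz system into a lower bound on its safety value function. We study how much this bound can be improved from $N$ noiseless, independent, uniform samples of a $d$-dimensional state--input space. The horizon is finite, the state dimension is at least two, the input set is finite or a box, and the dynamics are bounded and Lipschitz in state and input. Every method that is never wrong loses order $N^{-1/d}$ even on a constant drift, and the DDH attains this rate up to a logarithm. We show that allowing a failure probability $N^{-a}$ changes the exponent. We compare the certified value with the best control that has at most $K\le N^{1/d-\eta}$ constant pieces and keeps the speed bounded away from zero. For $d\ge3$ the optimal worst-case loss is of order $(K\log N/N^{1+2/d})^{1/(d+1)}$. For $d=2$ it is of order $K^{1/3}N^{-2/3}$, with no logarithm. One method attains these rates for all such $K$ at once and is never more conservative than the DDH. A lower bound for all methods matches them up to constants, provided there are at least two inputs when $K>1$. For fixed $K$, the number of samples needed for loss $\eps$ thus falls from $\eps^{-d}$ to $\eps^{-(d-1)-2/(d+2)}$, up to logarithms, and no further.
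\end{abstract}

\section{Introduction}

A safe set computed from data should be trustworthy, and it should not be much smaller than the true one. When little is known about the dynamics beyond a Lipschitz constant, the amount of data decides how well both demands can be met.

Hamilton-Jacobi (HJ) reachability describes the safe set as a superlevel set of a value function. Choi, Strong, Sreenath, Cho, and Tomlin \cite{choi} bound this function from below directly from velocity samples. Their data-driven Hamiltonian (DDH) charges, at every instant, the worst velocity error that a nearby sample allows. With $N$ samples spread over a $d$-dimensional state--input space, that error is of order $N^{-1/d}$. They leave the trade-off between data and conservatism for future work.

The DDH has since been extended to noisy data \cite{bajelani}, to running costs and Lipschitz dependence on the input \cite{strong}, and to parametric uncertainty \cite{param}. Oh et al.\ \cite{oh} allow a failure probability, but they replace the Lipschitz class by a Gaussian process prior and still bound the Hamiltonian at every state. Known lower bounds point toward the cost of covering the space. Dietrich et al.\ \cite{dietrich} show that a deterministic Lipschitz guarantee of accuracy $\eps$ takes order $\eps^{-d}$ samples. Liu et al.\ \cite{liu1,liu2} show that estimating a forward reachable set in $\R^n$ from random endpoints takes order $\eps^{-n}$ samples, even when failure is allowed.

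We show that velocity data can do better than covering. Safety depends on the velocity error only through its integral along a trajectory, and random samples estimate that integral more accurately than they estimate the integrand. Our contributions, for uniform samples of bounded Lipschitz dynamics, are as follows.
\begin{itemize}
\item We construct a lower bound on the value function that is valid with high probability for every system in the class. Against controls with $K$ constant pieces and speed bounded below, its loss is $\eps_N(K)$, defined in \eqref{eq:rate}, up to a constant (Theorem~\ref{thm:upper}).
\item We prove that every method loses a constant multiple of $\eps_N(K)$ on some system (Theorem~\ref{thm:lower}). Both results hold for $K\le N^{1/d-\eta}$, and the exponent tends to that of the DDH as $K$ approaches $N^{1/d}$.
\item We give classes of systems on which the improvement holds against the true value function, with no switching budget (Corollary~\ref{cor:true}).
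\end{itemize}

Several ingredients are known. Subtracting an interpolant before averaging goes back to Bakhvalov \cite{bakhvalov}, and it is optimal for integration from independent samples \cite{kns,leluc}. When the algorithm chooses its evaluation points, randomization also helps for parametric integrals \cite{hs} and initial value problems \cite{hm}. Unequal sample sizes across Picard iterates appear in multilevel Picard methods \cite{mlp}. For noisy regression, Chen and Gao \cite{chen} show that the rate for an integral over a submanifold depends on its codimension. In our problem the sample locations are given, the curves of integration are unknown, and the data have no noise. The last point is the main obstacle to a lower bound, since one exact sample can separate two fixed systems.

\textit{Notations.} $\norm{\cdot}$ is the Euclidean norm and $e_1,\dots,e_n$ is the standard basis. We write $\mu[\varphi]=\int\varphi\,d\mu$, $h=N^{-1/d}$, and $\Lambda=\log N$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the parameters $n,U,T,B,L,\nu,R_0,R,\eta,a$ introduced below, and $N$ is large in terms of these. An event holds \emph{with high probability} (w.h.p.) if its failure probability can be made smaller than any fixed power of $1/N$ by enlarging the constants. Polynomially many such events hold together w.h.p.

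\section{Problem Formulation \& Background}

\subsection{Problem Formulation}

The system is
\[
\dot\traj(s)=f(\traj(s),\ctrl(s)),\quad s\in[0,T],\quad \traj(0)=x\in\R^n,
\]
with $n\ge2$. The input set $U$ is either the box $[-1,1]^m$ or a finite set. In the finite case we put $m=0$ and $\norm{u-u'}=1$ for $u\ne u'$. Let $d=n+m$. For $z=(x,u)$, let $\dist(z,z')=\norm{x-x'}+\norm{u-u'}$.

\begin{assumption}[Prior knowledge]\label{as:f}
The field $f$ belongs to the class $\F$ of maps with $\norm f\le B$ and $\norm{f(z)-f(z')}\le L\dist(z,z')$. The constants $B$ and $L\ge2B$ are known.
\end{assumption}

For finite $U$, the condition in $u$ follows from $\norm f\le B$. Initial states lie in $X_0=[-R_0,R_0]^n$, and their trajectories stay inside $X=[-R,R]^n$, where $R>R_0+BT$.

\begin{assumption}[Data]\label{as:data}
The dataset is $\D=\{(z^i,v^i)\}_{i=1}^N$ with $v^i=f(z^i)$. The points $z^i=(x^i,u^i)$ are independent draws from the uniform probability measure $\mu$ on $Z=X\times U$.
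\end{assumption}

This is the sampling scheme of the running example in \cite{choi}. Given $1$-Lipschitz functions $g$ and $l$, the payoffs of the Avoid and Reach-Avoid problems are, respectively,
\begin{align*}
\Phi(\traj)&=\inf_{s}g(\traj(s)),\\
\Phi(\traj)&=\sup_s\min\Big\{l(\traj(s)),\inf_{s'\le s}g(\traj(s'))\Big\}.
\end{align*}
Both are $1$-Lipschitz in the supremum norm on bounded paths. The value function is $V(x)=\sup_{\ctrl}\Phi(\traj)$, and the safe set is $S=\{V\ge0\}$. Our negative results use only the \emph{half-space problems}: Avoid with $g=x_2$, and Reach-Avoid with $l=x_2$, $g\equiv R$. Their payoffs are $\min_s\traj_2(s)$ and $\max_s\traj_2(s)$.

Fix $\nu\in(0,B)$. Let $V_K(x)$ be the supremum of $\Phi$ over controls that have at most $K$ constant pieces and satisfy $\norm{\dot\traj}\ge\nu$ almost everywhere, with $\sup\emptyset=-\infty$. Thus $V_K\le V$. The speed condition is there because a trajectory at rest passes no new samples.

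A \emph{method} is a possibly randomized rule that maps $\D$ to a function $\tV$ on $X_0$. It is \emph{certain} if $\tV\le V$ always holds, for every $f\in\F$ and every dataset that $f$ can produce. We seek the smallest \emph{loss} $\eps$ for which
\begin{equation}\label{eq:goal}
V_K-\eps\le\tV\le V\quad\text{on }X_0 .
\end{equation}
Within $X_0$, this gives $\{V_K\ge\eps\}\subseteq\{\tV\ge0\}\subseteq S$. We ask about \textbf{(i) improvement}: does a small failure probability reduce the loss? And about \textbf{(ii) its limit}: what loss must every method incur? Both answers are given by
\begin{equation}\label{eq:rate}
\eps_N(K)=\Big(\frac{K\Lambda_d}{N^{1+2/d}}\Big)^{\frac1{d+1}},\quad
\Lambda_d=\begin{cases}\log N,&d\ge3,\\1,&d=2.\end{cases}
\end{equation}
Throughout, $\eta\in(0,1/d)$ and $a\ge1$ are fixed, and $K$ is an integer with
\begin{equation}\label{eq:K}
1\le K\le N^{1/d-\eta}.
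\end{equation}

\subsection{The Data-Driven Hamiltonian}

The $l_2$-ball DDH replaces $\max_u p^\top f(x,u)$ in the HJ equation by
\[
\widehat H(x,p)=\max_i\big(p^\top v^i-L\norm{x-x^i}\norm p\big).
\]
Let $\hV$ be the resulting value function. We use two facts from \cite[Thm.~1 and Appendix]{choi}. First, $\hV\le V$, so the DDH is certain. Second, $\hV$ is the value of a game with payoff $\Phi$ and state $\widehat\traj$. In this game the controller picks an index $i$, and an adversary responds with a velocity within $L\norm{\widehat\traj-x^i}$ of $v^i$.

\begin{proposition}\label{prop:ddh}
W.h.p., $V-\hV\le C(\Lambda/N)^{1/d}$ on $X_0$.
\end{proposition}
\begin{proof}
W.h.p.\ every point of $Z$ is within $\bar h=C(\Lambda/N)^{1/d}$ of a sample (Lemma~\ref{lem:design}). Given a true trajectory, let the controller pick the sample nearest to $(\traj(s),\ctrl(s))$. The velocities of $\widehat\traj$ and $\traj$ then differ by at most $2L\bar h+L\norm{\widehat\traj-\traj}$. Gr\"onwall's inequality gives the claim.
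\end{proof}

\section{Averaging Along Trajectories}

\subsection{Concept}

A rough count explains \eqref{eq:rate}. Interpolate half of the data by a field $f_0$. The residual $f-f_0$ typically has size $h$, and the other half of the data observes it. A tube of radius $r\ll h$ around an arc of duration $1/K$ contains about $Nr^{d-1}/K$ samples. Averaging their residuals estimates the mean residual on the arc. The bias is about $r$, and the random error is about $h(K\Lambda/Nr^{d-1})^{1/2}$, where $\Lambda$ pays for a union bound over arcs. The two balance at $r=\eps_N(K)$ when $d\ge3$. In the plane, pairs of samples at every scale between $r$ and $h$ are equally informative. Combining order $\Lambda$ scales cancels the logarithm.

The tube must be placed to accuracy $r$, whereas $f_0$ locates the arc only to accuracy about $h$. We therefore refine the arc repeatedly, with fresh samples each time.

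\subsection{Construction}

Let $J=\lceil\Lambda\rceil$. Take disjoint batches from $\D$: a batch $\D_0$ of size $\lfloor N/2\rfloor$, and batches $\D_j,\D_j'$ of size $N_j=\lfloor N/(8j^2)\rfloor$ for $1\le j\le J$. Let $P_j[\cdot]$ and $P_j'[\cdot]$ denote averages over the points of $\D_j$ and $\D_j'$. Define $f_0$ coordinatewise by
\[
f_{0,k}(z)=\max_{i\in\D_0}\big(v^i_k-L\dist(z,z^i)\big).
\]
The residual $\rho=f-f_0$ is $C$-Lipschitz, vanishes on $\D_0$, and is known at every sample.

Fix $K$. Put $r=\eps_N(K)$ and $\tau=\tau_0/K$, where the constant $\tau_0>0$ satisfies
\[
L\tau_0\le\tfrac14,\quad 2BL\tau_0\le\tfrac\nu8,\quad 2B\tau_0<R-R_0-BT .
\]
For $z\in Z$, let $k_z$ be the probability density, with respect to $\mu$, that is uniform on the ball of radius $r$ around $z$ in $Z$.

\subsubsection{Corrected fields} For $d\ge3$ and $z\in Z$, set
\begin{equation}\label{eq:F3}
F_j(z)=f_0(z)+P_j[k_z\rho].
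\end{equation}
For $d=2$, let $r_-=hN^{-\eta/6}$ and $r_+=hN^{-\eta/12}$. Let $\kappa_z$ be the probability density proportional to $\dist(z,\cdot)^{-2}$ on $\{r_-\le\dist(z,\cdot)\le r_+\}$ and zero elsewhere. Set
\begin{equation}\label{eq:F2}
\begin{aligned}
G_z(z')&=\rho(z')P_j'[\kappa_z]-P_j'[\kappa_z\rho],\\
F_j(z)&=f_0(z)+P_j'[\kappa_z\rho]+P_j[k_zG_z].
\end{aligned}
\end{equation}
Outside $Z$, put $F_j=f_0$. These fields are computable from the data.

\subsubsection{Estimated arcs} Let $X_1=[-R_0-BT,R_0+BT]^n$. For $(x,u)\in X_1\times U$ and $t\in[0,\tau]$, put $\gamma_{J+1}(t)=x+tf_0(x,u)$ and
\begin{equation}\label{eq:picard}
\gamma_j(t)=x+\int_0^tF_j(\gamma_{j+1}(s),u)\,ds,\quad j=J,\dots,1.
\end{equation}
The \emph{estimated arc} from $(x,u)$ is $\gamma_1$. The largest batches are used last.

\begin{lemma}\label{lem:arc}
Fix $(x,u)\in X_1\times U$ with $\norm{f(x,u)}\ge\nu/2$. Let $\traj$ be the trajectory from $x$ under the constant input $u$. W.h.p., $\sup_{t\le\tau}\norm{\gamma_1(t)-\traj(t)}\le C\tau r$.
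\end{lemma}

The proof is in Appendix~A.

\subsection{Certified Value Functions \& Safe Sets}

Fix a $1/N$-net $\mathcal G$ of $X_1\times U$ with at most $CN^d$ points. Consider $x\in X_0$ and a control with at most $K$ pieces. Cut each piece into parts of duration $\tau$ and a shorter remainder. There are at most $K+T/\tau\le CK$ parts.

We build a \emph{predicted path} from $x$, one part at a time. Project the current point onto $X_1$, and round it together with the current input to a nearest $z\in\mathcal G$. If $\norm{f_0(z)}<3\nu/4$, reject the control. Otherwise follow the estimated arc from $z$ for the duration of the part. With a constant $C_0$ fixed in the proof below, define
\begin{align*}
\tV_K(x)&=\sup_{\ctrl\text{ not rejected}}\Phi(\text{predicted path})-C_0\eps_N(K),\\
\tV&=\max\big\{\hV,\ \max\nolimits_K\tV_K\big\},
\end{align*}
where $K$ ranges over \eqref{eq:K}.

\begin{theorem}\label{thm:upper}
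Under Assumptions \ref{as:f} and \ref{as:data}, for all large $N$ and every $f\in\F$, the following holds with probability at least $1-N^{-a}$. For all $K$ satisfying \eqref{eq:K},
\[
\max\{\hV,\ V_K-C\eps_N(K)\}\le\tV\le V\quad\text{on }X_0 .
\]
\end{theorem}
\begin{proof}
W.h.p., Lemma~\ref{lem:arc} holds for all $K$ and all $z\in\mathcal G$ with $\norm{f(z)}\ge\nu/2$. Also $\sup_Z\norm\rho=o(1)$ by Lemma~\ref{lem:design}. Work on this event. Every $z$ that passes the rejection test has $\norm{f(z)}\ge\nu/2$.

True trajectories stay in $X_1$, so projection does not increase the error. If the error at the start of a part of duration $t$ is $E$, then throughout that part it is at most
\[
e^{Lt}(E+C/N)+C\tau r .
\]
We have $1/N\le C\tau r$ by \eqref{eq:scales} below, and there are at most $CK$ parts. Hence, until any rejection, the predicted path stays within $C_0r$ of the true trajectory, for a constant $C_0$. This gives $\tV_K\le V$.

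If the true trajectory has speed at least $\nu$, then $\norm{f_0(z)}\ge\nu-o(1)$ at every test, so its control is not rejected. This gives $\tV_K\ge V_K-2C_0r$.
\end{proof}

\begin{remark}
The inequality $\tV\le V$ requires no assumption on speed or switching. These enter only the benchmark $V_K$. The proof also shows that each control that is not rejected achieves, in open loop, at least the value credited to it.
\end{remark}

\subsection{Running Example: Constant Drift}

A standard bump argument (compare \cite{dietrich}) shows that the failure probability is essential. Let $u^\circ=(1,\dots,1)$ if $U$ is a box. If $U$ is finite, fix any $u^\circ\in U$ and read $\norm\cdot_1$ as the discrete distance. Consider
\[
f^\circ(x,u)=\nu e_1+(\mp b-\alpha\norm{u-u^\circ}_1)e_2 ,
\]
with the upper sign for Avoid and the lower sign for Reach-Avoid. Here $b$ and $\alpha$ are small positive constants with $\alpha(2m+2)\le b$. In both half-space problems the constant input $u^\circ$ is optimal, so $V=V_1$. Theorem~\ref{thm:upper} gives loss $C\eps_N(1)$.

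\begin{proposition}\label{prop:certain}
For $f^\circ$, every certain method, and each $x\in X_0$, we have $\tV(x)\le V(x)-cN^{-1/d}$ with probability at least $3/4$.
\end{proposition}
\begin{proof}
Let $D(z)=\min\{h,\min_i\dist(z,z^i)\}$. The field $f'=f^\circ-\alpha De_2$ lies in $\F$ and produces the same data. So $\tV$ is at most its value function.

Let $\traj^\circ$ be the optimal trajectory of $f^\circ$ from $x$. Any trajectory of $f'$ from $x$ has the form $\traj^\circ-\delta e_2$, where
\[
0\le\dot\delta\le b,\qquad\dot\delta\ge\alpha D(\traj^\circ,u^\circ)-\alpha\delta .
\]
Its payoff is therefore $V(x)-\delta(T)$, and $(1+\alpha T)\delta(T)\ge\alpha\int_0^TD(\traj^\circ,u^\circ)\,ds$. At each time, $\PP(D(\traj^\circ,u^\circ)\le ch)\le Cc^d\le1/8$ for small $c$. By Markov's inequality, with probability at least $3/4$ the integrand exceeds $ch$ on half of $[0,T]$.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

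\begin{theorem}\label{thm:lower}
Consider either half-space problem under Assumptions \ref{as:f} and \ref{as:data}. There is $c>0$ such that the following holds for all large $N$ and all $K$ satisfying \eqref{eq:K}, with $K=1$ if $U$ is a single point. For every method there is $f\in\F$ such that
\[
\PP\big(V_K-c\,\eps_N(K)\le\tV\le V\text{ on }X_0\big)\le\tfrac14 .
\]
\end{theorem}

We hide a thin \emph{lane}, in which the drift is favorable, inside a random background field. The background has size $h$, much more than the drift in the lane, and it plays the role of measurement noise. It is the derivative of a function of size $h^2$, so no control can accumulate a useful gain from it.

\textit{Inputs.} If $U$ is a box, put $\sigma(u)=u_1$ and $w(u)=(1-|u_1|,|u_2|,\dots,|u_m|)$. If $U$ is finite, $w$ is empty, and $\sigma:U\to\{\pm1\}$ is any surjection, or $\sigma=1$ for a single input. Let $u^\pm$ be inputs with $\sigma=\pm1$ and $w=0$. The input $u^-$ is needed only for $K>1$. Write $y=(x,w(u))\in\R^d$. The sample points $y^i$ are uniform on $X\times[0,1]^m$.

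\textit{Background.} Fix a smooth $\chi$ supported in $[-2,2]^d$ and equal to $1$ on $[-1,1]^d$. Put $\varphi_0=y_1\chi$, $\varphi_1=y_1^2\chi/2$, and $\varphi_k=y_1y_k\chi$ for $2\le k\le d$. On $[-1,1]^d$, the derivatives $\partial_1\varphi_k$ are $1,y_1,\dots,y_d$. With $h_j=2^{-j}h$ and $\omega_j=2^{-j/2}\omega_0$, define
\[
\psi_\theta(y)=\sum_{j\ge0}\omega_jh_j^2\sum_{q\in\mathbb Z^d}\sum_{k=0}^d\theta_{jqk}\,\varphi_k\Big(\frac y{h_j}-q\Big)
\]
and $\xi_\theta=\partial_1\psi_\theta$. Let $\alpha\le1/(2T)$ be a small positive constant. The supports at each level $j$ have bounded overlap. So for a small constant $\omega_0$ and all $|\theta_{jqk}|\le1$,
\begin{equation}\label{eq:psi}
|\psi_\theta|\le Ch^2,\quad\norm{\nabla\psi_\theta}\le Ch,\quad\nu\,\mathrm{Lip}(\xi_\theta)\le\alpha/2 .
\end{equation}

\textit{Lanes.} In this section and Appendix~B, let $r=\beta\eps_N(K)$, with $\beta\in(0,1)$ to be chosen. The constants $c,C$ do not depend on $\beta$ until it is fixed, but $N$ is large in terms of it. We have $h^2=o(r)$ and $r\le h\le1/K$. For $1\le p\le M=\lfloor R_0/\sqrt r\rfloor$, put
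\begin{align*}
\bar x^p&=p\sqrt r\,e_n\in X_0,\\
\Gamma_p&=\{(\bar x^p+te_1,0)\mid0\le t\le\nu T/K\}\subset\R^d,\\
\zeta_p(y)&=2\alpha\min\Big\{r,\ \big(2r-\min_{y'\in\Gamma_p}\norm{y-y'}\big)_+\Big\}.
\end{align*}
Put $\zeta_0=0$. For $0\le p\le M$, define
\begin{equation}\label{eq:hard}
f_{p,\theta}=\nu\sigma\,(e_1+\xi_\theta e_2)+(\zeta_p-\alpha r-\alpha\norm w)e_2 .
\end{equation}
These fields lie in $\F$ when $\alpha$ is small. Indeed, $\norm{f_{p,\theta}}^2\le\nu^2+(\alpha\sqrt m+Ch)^2\le B^2$. The Lipschitz constant in $x$ is at most $3\alpha$. For a box, the constant in $u$ is at most $\nu(1+Ch)+4\alpha\le2B$.

Set the thresholds $\lambda_p=\bar x^p_2\mp\alpha rT/2$, with the upper sign for Avoid and the lower sign for Reach-Avoid.

\begin{lemma}\label{lem:values}
Let $p\ne p'$ lie in $\{1,\dots,M\}$. For every system $f_{p,\theta}$,
\[
V_K(\bar x^p)\ge\lambda_p+\alpha rT/3,\qquad V(\bar x^{p'})<\lambda_{p'} .
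\]
\end{lemma}
\begin{proof}
Let $\Theta(x)=x_2-\psi_\theta(x,0)$, so that $|\Theta-x_2|\le Ch^2$. Along any trajectory,
\begin{align*}
\dot\Theta={}&\zeta_p-\alpha r-\alpha\norm w+\nu\sigma\big(\xi_\theta(x,w)-\xi_\theta(x,0)\big)\\
&-\partial_2\psi_\theta(x,0)\,\dot\traj_2 ,
\end{align*}
and $|\dot\traj_2|\le Ch+\alpha\norm w$. By \eqref{eq:psi},
\begin{equation}\label{eq:Theta}
\dot\Theta\le\zeta_p-\alpha r+Ch^2,
\end{equation}
and $\dot\Theta=\zeta_p-\alpha r+O(h^2)$ when $w=0$.

Start at $\bar x^p$ and alternate between $u^+$ and $u^-$, holding each for time $T/K$. The speed is at least $\nu$, and $\traj_1$ stays in $[0,\nu T/K]$. As long as $|\traj_2-\bar x_2^p|\le r$, we have $\zeta_p=2\alpha r$ and hence $\traj_2(t)=\bar x^p_2+\alpha rt+O(h^2)$. Since $\alpha T\le1/2$, this persists until time $T$. The first inequality follows for both payoffs.

Now start at $\bar x^{p'}$ with any control. We have $\zeta_p=0$ whenever $\Theta$ is within $\sqrt r/2$ of its initial value $\Theta_0$. For $n=2$ this follows from the spacing of the lanes, and for $n\ge3$ it holds because $\traj_n$ is constant. By \eqref{eq:Theta}, the function $\Theta-\Theta_0+3\alpha rt/4$ has nonpositive derivative whenever it lies in $[0,\sqrt r/4]$. It starts at $0$, so it is never positive. Thus $\traj_2(t)\le\bar x_2^{p'}-3\alpha rt/4+Ch^2$ for all $t$. This gives the second inequality for both payoffs.
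\end{proof}

Draw the $\theta_{jqk}$ independently with density $\pi(t)=\frac{15}{16}(1-t^2)^2$ on $[-1,1]$, independently of the sample locations. Let $\PP_p$ be the resulting law of the data from $f_{p,\theta}$, together with the method's random seed. The next lemma is proved in Appendix~B.

\begin{lemma}\label{lem:hide}
For $1\le p\le M$ and every event $A$,
\[
\PP_p(A)\le C\beta^d+N^{C\beta}\,\PP_0(A)^{1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $A_p$ be the event that $\tV(\bar x^p)>\lambda_p$ and $\tV(\bar x^{p'})\le\lambda_{p'}$ for all $p'\ne p$. These events are disjoint, so some $p$ has $\PP_0(A_p)\le1/M\le CN^{-1/(2d)}$. Fix $\beta$ so small that, in Lemma~\ref{lem:hide}, $C\beta^d\le1/8$ and $C\beta\le1/(8d)$. Then $\PP_p(A_p)\le1/4$ for large $N$. Hence $A_p$ has probability at most $1/4$ under some fixed $f_{p,\theta}$. By Lemma~\ref{lem:values}, for this system \eqref{eq:goal} with $\eps=\alpha rT/4$ implies $A_p$. Take $c=\alpha\beta T/4$.
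\end{proof}

\begin{remark}[Sets]
For $n\ge3$ the thresholds $\lambda_p$ coincide. Subtract their common value from $g$ for Avoid, or from $l$ for Reach-Avoid. The same proof then applies to methods that output only a set $\widetilde S\subseteq X_0$, with \eqref{eq:goal} replaced by $X_0\cap\{V_K\ge c\,\eps_N(K)\}\subseteq\widetilde S\subseteq S$.
\end{remark}

\section{Application to the Unrestricted Safe Set}

We now compare $\tV$ with $V$ itself. Suppose $U$ has at least two elements. Since $V_K\le V$, Theorem~\ref{thm:lower} with $K=\lfloor N^{1/d-\eta}\rfloor$ forces a loss of $cN^{-1/d-\eta/(d+1)}$ against $V$, for every small $\eta$. So over all of $\F$, the exponent $1/d$ in Proposition~\ref{prop:ddh} is optimal even when failure is allowed. It improves when near-optimal controls need fewer switches.

\begin{corollary}\label{cor:true}
Let $f\in\F$, and use the method of Theorem~\ref{thm:upper} with $\eta=1/(3d)$. For large $N$, the bounds below hold on $X_0$ with probability at least $1-N^{-a}$. The constants, and how large $N$ must be, may depend on the system.

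\noindent(a) If $V=V_K$ on $X_0$ for some fixed $K$, then $0\le V-\tV\le C\eps_N(1)$.

\noindent(b) We have $0\le V-\tV\le C(\Lambda_d/N^{1+2/d})^{2/(2d+3)}$ in each of the following cases.
\begin{itemize}
\item[(i)] $U$ is a box and $f$ is affine in $u$. For some $A_0$ and $\nu'>\nu$, each $x\in X_0$ has an optimal control of total variation at most $A_0$ whose trajectory has speed at least $\nu'$.
\item[(ii)] $U$ is finite, each $f(\cdot,u)$ has a Lipschitz derivative, and $\norm f\ge\nu$. The problem is Reach-Avoid with no obstacle, so $\Phi=\max_sl(\traj(s))$.
\end{itemize}
\end{corollary}
\begin{proof}
Part (a) is Theorem~\ref{thm:upper}. For (b) it suffices to show $V-V_K\le CK^{-2}$ for large $K$. We then take $K=\lceil(N^{1+2/d}/\Lambda_d)^{1/(2d+3)}\rceil$, which satisfies \eqref{eq:K}.

(i) Split $[0,T]$ into at most $2k$ intervals of length at most $T/k$, inside each of which the optimal control varies by at most $A_0/k$. Replace it on each interval by its mean $\bar\ctrl$. Along the optimal trajectory, the integral of $f(\traj,\ctrl)-f(\traj,\bar\ctrl)$ is $O(k^{-3})$ over a whole interval, because $f$ is affine in $u$ and Lipschitz in $x$. Over part of an interval it is $O(k^{-2})$. By Gr\"onwall's inequality the trajectory moves by $O(k^{-2})$. Its speed changes by $O(1/k)$.

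(ii) Take any control, and split the time up to the maximum of $l$ into $k$ equal intervals. On one of them, let $\mu_u$ be Lebesgue measure on the set of times at which input $u$ is used. Let $t_u$ be its mass, and put $t_{uu'}=(\mu_u\otimes\mu_{u'})\{s<s'\}$. With $f_u=f(\cdot,u)$, the interval maps a state $x$ to
\[
x+\sum_ut_uf_u(x)+\sum_{u,u'}t_{uu'}Df_{u'}(x)f_u(x)+O(k^{-3}),
\]
where $t_{uu}=t_u^2/2$. Treat each $u$ in turn. By Carath\'eodory's theorem, $\mu_u$ can be replaced by at most $|U|$ atoms in the same set of times, preserving $t_u$ and $t_{uu'}$ for all $u'\ne u$. These sets of times are disjoint, so $t_{u'u}=t_ut_{u'}-t_{uu'}$ is preserved too. Apply the inputs in the order of the atoms, each for a duration equal to its mass. This control has at most $|U|^2$ pieces and the same expansion. After $k$ intervals the state error is $O(k^{-2})$. Hold the last input until time $T$.
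\end{proof}

Both rates are polynomially smaller than $N^{-1/d}$. Each of the three classes contains a version of the constant drift in Proposition~\ref{prop:certain}, so no certain method matches them. Part (a) includes verification of a closed-loop system, where $U$ is a single point, provided $\norm f\ge\nu$. In that case the fields \eqref{eq:hard} also have $V=V_1$, so $\eps_N(1)$ is the optimal order against the true value function. For $n=2$ and $n=3$, loss $\eps$ then takes order $\eps^{-3/2}$ and $\eps^{-12/5}\log^{3/5}(1/\eps)$ samples. Certain methods need at least order $\eps^{-2}$ and $\eps^{-3}$.

\section{Conclusion \& Future Work}

On uniform data, the DDH has the best worst-case exponent among certain methods. It also has the best exponent among all methods when switching is unrestricted. If a small failure probability is allowed, and the benchmark controls keep moving and have at most $N^{1/d-\eta}$ pieces, the optimal loss has the smaller order $\eps_N(K)$.

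The results have limitations. The improvement uses independent samples from a known distribution, so it does not cover the adaptively collected trajectories of the expansion algorithm in \cite{choi}. The bounds are asymptotic, their constants grow with $e^{LT}$ and the dimension, and we make no claim about running time. We also do not claim that the rate in Corollary~\ref{cor:true}(b) is optimal. It remains open whether randomized safe experiments can give a similar gain.

\section*{Appendix A: Proof of Lemma~\ref{lem:arc}}

Here $r=\eps_N(K)$, so $r^{d+1}=K\Lambda_dh^{d+2}$. Together with \eqref{eq:K}, this gives
\begin{equation}\label{eq:scales}
\begin{gathered}
h^{\frac{d+2}{d+1}}\le r\le h(\Lambda_dN^{-\eta})^{\frac1{d+1}},\qquad\tau r\ge\tau_0h^2\ge\frac{\tau_0}N,\\
\frac{\Lambda_d}{Nr^{d-1}}=\frac\tau{\tau_0}\Big(\frac rh\Big)^2 .
\end{gathered}
\end{equation}
In particular, $r/h$ times any fixed power of $\Lambda$ tends to zero. Put $\bar h=C_1(\Lambda/N)^{1/d}$ for a large constant $C_1$.

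Call a curve $\gamma:[0,\tau]\to X$ \emph{progressive} if it is $2B$-Lipschitz and $e^\top\dot\gamma\ge\nu/4$ almost everywhere for some fixed unit vector $e$. Such a curve spends time at most $Ct$ in any ball of radius $t$. The true arc $\traj$ is progressive by the choice of $\tau_0$.

\begin{lemma}\label{lem:design}
The following hold w.h.p.

\noindent(a) Every point of $Z$ is within $\bar h$ of $\D_0$. Hence $\norm\rho\le C\bar h$ on $Z$.

\noindent(b) From each batch, every ball of radius $h$ contains at most $C\Lambda$ points, and every ball of radius $hN^{-\eta/12}$ contains at most $C$ points.

\noindent(c) Along the true arc, $\int_0^\tau\norm{\rho(\traj(s),u)}^2ds\le C\tau h^2$.
\end{lemma}
\begin{proof}
(a) Partition $Z$ by a regular grid into cells of diameter at most $\bar h$ and side lengths comparable to $\bar h$. For finite $U$, each cell has a single input. By Chernoff's bound, w.h.p.\ every cell contains at least $cN\bar h^d$ points of $\D_0$.

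(b) Each ball lies in one of polynomially many fixed balls of twice the radius. For the first claim, use Chernoff's bound. For the second, a fixed ball holds $k$ or more points with probability at most $(CN^{-\eta d/12})^k$.

(c) Condition on the cell of each point of $\D_0$, with counts as in (a). Let $D(z)$ be the distance from $z$ to the nearest point of $\D_0$ in its own cell. Then $\norm\rho\le CD$ and $\PP(D(z)>t)\le e^{-cNt^d}$, so $\EE D(z)^2\le Ch^2$. The contributions of different cells to $\int_0^\tau D(\traj(s),u)^2ds$ are independent. Each is at most $C\bar h^3$, because $\traj$ is progressive. By Chernoff's bound, their sum is w.h.p.\ at most $C(\tau h^2+\bar h^3\Lambda)$. Since $\tau\ge\tau_0hN^\eta$, the first term dominates.
\end{proof}

\begin{lemma}\label{lem:bern}
Let $q_s$, $s\in[0,\tau]$, be fixed probability densities with $\int_0^\tau q_s(z)\,ds\le W$ for all $z$. Let $b_s$ be fixed scalar or $\R^n$-valued functions with $\norm{b_s}\le\bar b$ where $q_s>0$ and $\int_0^\tau\mu[q_s\norm{b_s}^2]\,ds\le Q$. For each $t\le\tau$, w.h.p.,
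\[
\Big\lVert\int_0^t(P_j-\mu)[q_sb_s]\,ds\Big\rVert\le C\sqrt{\frac{QW\Lambda}{N_j}}+C\frac{\bar bW\Lambda}{N_j}.
\]
The same holds for $P_j'$.
\end{lemma}
\begin{proof}
The function $Y=\int_0^tq_sb_s\,ds$ satisfies $\norm Y\le\bar bW$. By Cauchy--Schwarz in $s$, $\mu[\norm Y^2]\le WQ$. Apply Bernstein's inequality to each coordinate of $P_j[Y]$.
\end{proof}

\textit{Step 1: All iterates are progressive.} We first show that $\sup_Z\norm{F_j-f}=o(1)$ under Lemma~\ref{lem:design}(a,b), uniformly in $j$. Note that $N_j\ge cN/j^2\ge cN/\Lambda^2$. For $d\ge3$, \eqref{eq:scales} gives
\[
\norm{F_j-f}\le C\bar h+\frac{C\bar h\Lambda}{N_jr^d}\le C\Lambda^4h^{1/(d+1)}.
\]
For $d=2$, the normalizing constant of $\kappa_z$ is comparable to $\log(r_+/r_-)$, so $\kappa_z\le C/(\Lambda\dist(z,\cdot)^2)$. Also $r\le N^{-\eta/6}r_-$. Let $\dist(z,z')\le r$. Then $G_z(z')$ is a sum of at most $C$ nonzero terms $\kappa_z(z^i)(\rho(z')-\rho(z^i))/N_j$, each of norm at most $C\kappa_z(z^i)\dist(z,z^i)/N_j$. Therefore
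\begin{equation}\label{eq:G}
\norm{G_z(z')}\le\frac C{N_j\Lambda r_-},\qquad\norm{G_z(z')}^2\le\frac{CP_j'[\kappa_z]}{N_j\Lambda}.
\end{equation}
It follows that
\begin{align*}
\norm{F_j-f}&\le C\bar h+\frac{C\bar h}{N_jr_-^2}+\frac C{N_j^2r_-r^2}\\
&\le C\Lambda^4\big(hN^{\eta/3}+h^{1/3}N^{\eta/6}\big),
\end{align*}
which tends to zero because $h=N^{-1/2}$ and $\eta<1/2$.

Descending induction in \eqref{eq:picard} now gives $\norm{\dot\gamma_j-f(x,u)}\le o(1)+2BL\tau_0\le\nu/4$. So each $\gamma_j$ is $2B$-Lipschitz, stays in $X$, and is progressive.

\textit{Step 2: The error recursion.} Write $z_s=(\gamma_{j+1}(s),u)$, $\bar\rho(z)=\mu[k_z\rho]$, and $\Xi_j=F_j-f_0-\bar\rho$. Let $E_j=\sup_{t\le\tau}\norm{\gamma_j(t)-\traj(t)}$. Since $\norm{\bar\rho-\rho}\le Cr$,
\[
\norm{\gamma_j(t)-\traj(t)}\le L\tau E_{j+1}+C\tau r+\Big\lVert\int_0^t\Xi_j(z_s)\,ds\Big\rVert .
\]
Steps 3 and 4 show that for each $j$ and $t$, w.h.p.,
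\begin{equation}\label{eq:noise}
\Big\lVert\int_0^t\Xi_j(z_s)\,ds\Big\rVert\le Cj^2\tau r+o(1)E_{j+1}.
\end{equation}
Apply this at all multiples of $1/N$ in $[0,\tau]$. Passing to other times costs $C/N\le C\tau r$, as both curves are $2B$-Lipschitz. Hence $E_j\le E_{j+1}/3+Cj^2\tau r$. Since $E_{J+1}\le4B\tau$ and $3^{-J}\le1/N\le r$, we obtain
\[
E_1\le4B\tau r+C\tau r\sum_{j\ge1}j^23^{1-j}\le C\tau r .
\]

To prove \eqref{eq:noise}, condition on $\D_0$ and on the batches with index above $j$. These determine $\rho$ and $\gamma_{j+1}$. We may assume that they satisfy Lemma~\ref{lem:design}, so that $\gamma_{j+1}$ is progressive. For $q_s=k_{z_s}$ we can then take $W=Cr^{1-d}$. By \eqref{eq:scales},
\begin{equation}\label{eq:W}
W\Lambda/N_j\le Cj^2(\Lambda/\Lambda_d)\,\tau\,(r/h)^2 .
\end{equation}

\textit{Step 3: The case $d\ge3$.} Here $\Xi_j(z)=(P_j-\mu)[k_z\rho]$. On the support of $k_{z_s}$ we have $\norm\rho\le\norm{\rho(\traj(s),u)}+C(E_{j+1}+r)$. By Lemma~\ref{lem:design}, we may apply Lemma~\ref{lem:bern} with $Q=C\tau(h+E_{j+1})^2$ and $\bar b=C\bar h$. The resulting bound is
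\[
Cj\tau(r/h)(h+E_{j+1})+Cj^2\bar h\tau(r/h)^2 .
\]
Since $jr/h=o(1)$ and $\bar hr/h^2=o(1)$, this proves \eqref{eq:noise}.

\textit{Step 4: The case $d=2$.} From \eqref{eq:F2},
\[
\Xi_j(z)=\bar\rho(z)\,(P_j'-\mu)[\kappa_z]+(P_j-\mu)[k_zG_z].
\]
Summing over dyadic distances along the progressive curve gives $\int_0^\tau\kappa_{z_s}ds\le W':=C/r_-$. By \eqref{eq:scales},
\[
W'\Lambda/N_j\le C\Lambda^3N^{-\eta/6}\,\tau(r/h)^2 .
\]
Apply Lemma~\ref{lem:bern} to $P_j'$ with $q_s=\kappa_{z_s}$ twice. First take $b_s=\bar\rho(z_s)$, $\bar b=C\bar h$, and $Q=C\tau\bar h^2$. This shows that the first term of $\Xi_j$ integrates to $o(\tau r)$. Then take $b_s=1$, which gives $\int_0^\tau P_j'[\kappa_{z_s}]\,ds\le2\tau$.

Now condition also on $\D_j'$. By \eqref{eq:G}, Lemma~\ref{lem:bern} applies to $q_s=k_{z_s}$ and $b_s=G_{z_s}$ with
\[
Q=Cj^2\tau h^2/\Lambda,\qquad\bar b=Cj^2hN^{\eta/6}/\Lambda .
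\]
By \eqref{eq:W}, the second term integrates to at most $Cj^2\tau r+Cj^4N^{\eta/6}(r/h)\tau r$ in norm. Since $r/h\le N^{-\eta/3}$, this proves \eqref{eq:noise}. \hfill$\square$

\section*{Appendix B: Proof of Lemma~\ref{lem:hide}}

We show that at the sample points a lane has exactly the effect of a small shift of $\theta$. We then bound the effect of that shift on the law of $\theta$. The map $\theta\mapsto\xi_\theta$ is linear, and we also apply it to finitely supported vectors of any size.

\begin{lemma}\label{lem:interp}
Almost surely there are vectors $b^1,\dots,b^N$, depending only on the sample locations, with the following properties.

\noindent(a) $\xi_{b^i}(y^i)=h$, and $\xi_{b^i}(y^{i'})=0$ for $i'\ne i$.

\noindent(b) Each $b^i$ has at most $d+1$ nonzero coordinates, and each coordinate is nonzero in at most two of the $b^i$.

\noindent(c) $\PP(\norm{b^i}>t\mid z^i)\le Ct^{-d}$ for all $t>0$.
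\end{lemma}
\begin{proof}
Let $\delta_1\le\delta_2$ be the $l_\infty$ distances from $y^i$ to the nearest and second nearest other samples. Let $j\ge0$ be least with $3h_j<\delta_2$, and let $q$ be a lattice point nearest to $y^i/h_j$. The $d+1$ functions indexed by $(j,q)$ are supported within $\frac52h_j$ of $y^i$. This region contains at most one other sample.

Suppose $\delta_1\le h_j/2$. Then $y^i$ and its nearest neighbor both lie in $h_j(q+[-1,1]^d)$. On that cube, the coefficients indexed by $(j,q)$ can make $\xi$ any affine function. Choose one with value $h$ at $y^i$, value $0$ at the neighbor, and slope at most $h/\delta_1$. Its coefficients are at most $Ch/(\omega_j\delta_1)$.

Suppose instead $\delta_1>h_j/2$. Use only $\varphi_0$, at level $j+3$ and at a lattice point nearest to $y^i/h_{j+3}$, with coefficient $h/(\omega_{j+3}h_{j+3})$. Its support contains no other sample.

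This proves (a). Whenever $b^i$ uses a level and lattice point, the corresponding support cube contains $y^i$ and at most one other sample. This proves (b). In both cases,
\[
\norm{b^i}\le\frac{Ch}{\omega_j\min\{\delta_1,h_j\}}.
\]
If $j\ge1$, then $\delta_1\le\delta_2\le6h_j$. So $\norm{b^i}>t$ requires two distinct other samples, one within $Ch/(\omega_jt)$ of $y^i$ and one within $6h_j$. For a given $j$, this has probability at most
\[
CN^2h_j^d\,(h/\omega_jt)^d\le C2^{-jd/2}t^{-d}.
\]
If $j=0$ and $t$ exceeds a large constant, then $\norm{b^i}>t$ requires $\delta_1\le Ch/t$, which has probability at most $Ct^{-d}$. Summing over $j$ proves (c), since the claim is trivial for bounded $t$.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $\Delta$ be a fixed, finitely supported vector, and put $S_k=\sum_\iota\min\{1,|\Delta_\iota|\}^k$. For every measurable set $A$,
\[
\PP(\theta+\Delta\in A)\le CS_3+e^{CS_2}\,\PP(\theta\in A)^{1/2}.
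\]
\end{lemma}
\begin{proof}
If some $|\Delta_\iota|\ge1/4$, the claim is trivial for $C\ge64$. Otherwise consider one coordinate with shift $\delta\ne0$. Let $I=\{|t|\le1-2|\delta|\}$ and $\tilde\pi(t)=\pi(t-\delta)1_I(t)$. Both $\pi$ and its shift give mass at most $C|\delta|^3$ to the complement of $I$. Since $|\pi'(t)|\le C(1-|t|)$, we have $(\tilde\pi-\pi)^2\le C\delta^2\pi$ on $I$. Hence
\[
\int_I\frac{\tilde\pi^2}\pi=\int_I\frac{(\tilde\pi-\pi)^2}\pi+2\int_I\tilde\pi-\int_I\pi\le1+C\delta^2 .
\]
Take the product over coordinates. After removing mass at most $CS_3$, the law of $\theta+\Delta$ has a density with respect to the law of $\theta$ whose second moment is at most $e^{CS_2}$. Cauchy--Schwarz completes the proof.
\end{proof}

We now prove Lemma~\ref{lem:hide}. Let $\mathcal I=\{i\mid\zeta_p(y^i)>0\}$. For $i\in\mathcal I$ we have $\norm{w(u^i)}\le2r$, so $|\sigma(u^i)|\ge1/2$. Put
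\[
\Delta=\sum_{i\in\mathcal I}\frac{\zeta_p(y^i)}{\nu\sigma(u^i)h}\,b^i .
\]
By \eqref{eq:hard} and Lemma~\ref{lem:interp}(a), the fields $f_{p,\theta}$ and $f_{0,\theta+\Delta}$ agree at every sample. By Lemma~\ref{lem:interp}(b), for $k=2,3$,
\[
S_k\le C\sum_{i\in\mathcal I}t_i^k,\qquad t_i=\min\{1,(r/h)\norm{b^i}\}.
\]
Integrating the tail in Lemma~\ref{lem:interp}(c), conditionally on $z^i$, gives
\[
\begin{array}{lll}
d\ge3:&\EE t_i^2\le C(r/h)^2,&\EE t_i^3\le C(r/h)^{5/2},\\[2pt]
d=2:&\EE t_i^2\le C\Lambda(r/h)^2,&\EE t_i^3\le C(r/h)^2 .
\end{array}
\]
The support of $\zeta_p$ has volume at most $Cr^{d-1}/K$, because $r\le1/K$. Therefore
\[
(r/h)^2\,\EE|\mathcal I|\le\frac{Cr^{d+1}}{Kh^{d+2}}=C\beta^{d+1}\Lambda_d .
\]
Since $\Lambda(r/h)^{1/2}\to0$, in every dimension $d\ge2$ we obtain
\[
\EE S_2\le C\beta^{d+1}\Lambda,\qquad\EE S_3\le C\beta^{d+1}.
\]
By Markov's inequality, $S_2\le\beta\Lambda$ except with probability $C\beta^d$. Condition on the sample locations and the seed, which fixes $\Delta$. When $S_2\le\beta\Lambda$, apply Lemma~\ref{lem:shift} to the set of coefficient vectors $\theta'$ for which the data from $f_{0,\theta'}$ lie in $A$. Taking expectations and using Jensen's inequality gives
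\[
\PP_p(A)\le C\beta^d+C\,\EE S_3+N^{C\beta}\,\PP_0(A)^{1/2},
\]
which proves the lemma. \hfill$\square$

\end{document}
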